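# IMPLICIT DETERMINANT METHODS OF ARBITRARY R-ORDER FOR DEGENERATE EXTREMA OF ANALYTIC HERMITIAN EIGENVALUE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong and Su proved that the implicit determinant method converges locally quadratically to an extremum of an eigenvalue of a Hermitian matrix depending analytically on one parameter, provided that exactly two eigenvalue curves meet there with slopes of opposite signs. We remove both restrictions by modifying the method. For each integer $q\ge2$, we construct an iteration that converges locally with R-order at least $q$ at every local extremum near which the objective is not constant. It needs a generic bordering vector, a sufficiently small initial displacement of the shift, and $q+3$ derivatives of the matrix. Each step uses one factorization and a number of solves depending only on $q$. We also show that the original two-column method can fail from all nearby starting parameters at a triple eigenvalue. A displaced shift restores R-quadratic convergence at any multiplicity when slopes of both signs occur. All results are in exact arithmetic.

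*Mathematics subject classification:* 15A18, 65F15, 65H05.

*Key words:* Eigenvalue optimization, Multiple eigenvalue, Degenerate extremum, Implicit determinant method, Order of convergence.

## 1. Introduction

Consider a Hermitian matrix $A(\omega)\in\mathbb C^{n\times n}$ whose entries are analytic in $\omega\in\mathbb R$, with eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_n(\omega)$. Fix an index $l$ and put $\varphi(\omega)=\lambda_l(\omega)$. We study the problem

$$\min_{\omega\in(a,b)}\varphi(\omega)\quad\text{or}\quad\max_{\omega\in(a,b)}\varphi(\omega).\tag{1.1}$$

Throughout, $\omega^*\in(a,b)$ is a local extreme point, $\lambda^*=\varphi(\omega^*)$, and $m$ is the multiplicity of $\lambda^*$ as an eigenvalue of $A(\omega^*)$. The Crawford number and the distance to instability lead to problems of this form [2, 7].

Several fast methods for (1.1) solve an eigenvalue problem at every step. The level-set method of Boyd and Balakrishnan [1] is quadratically convergent at any multiplicity, but it concerns maxima of a largest singular value, where the objective is twice differentiable. The subspace method of Kressner, Lu and Vandereycken [7] has order $1+\sqrt2$ in the smooth nondegenerate case. For minima of the largest eigenvalue, Kangal and Mengi [6] prove quadratic convergence of a globally convergent subspace method at a multiple eigenvalue, assuming in particular that the one-sided derivatives are nonzero.

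The implicit determinant method (IDM) of Spence and Poulton [11], used for the distance to instability in [2], needs only linear solves. Gong and Su [4] proved its local quadratic convergence for (1.1) in two cases, with different algorithms. In the first, $m=1$ and $\varphi''(\omega^*)\neq0$. In the second, which is their main result [4, Theorem 3.4], $m=2$ and the two slopes have opposite signs. They left $m>2$ open, reporting one experiment with apparently faster than quadratic convergence.

For linear $A(\omega)$, Lu, Su and Bai [8] prove quadratic convergence of a Rayleigh quotient iteration in the same two cases. They remark that their approach can treat higher multiplicity when slopes of both signs occur, and they leave second-order convergence in the remaining cases for future study. The Gauss–Newton method of Plestenjak [9] for linear pencils is proved to converge quadratically in the generic case.

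Our main result, Theorem 3.1, gives a single IDM of any prescribed order $q$ at every local extremum near which $\varphi$ is not constant. The extremum may be smooth or non-smooth. The curves through it may be flat, tangent or identical, and their number need not be known. The border is one generic vector, and a step costs one factorization and $O(q^4)$ solves. If the global minimizers are interior and finite in number, a restarted version approaches them with the same asymptotic order (Theorem 3.2). Orders are R-orders: a sequence has R-order at least $q$ if its errors are $O(\theta^{q^k})$ for some $\theta<1$.

We also answer the question of [4] about the two-column method. For $m\ge3$ it is not locally convergent in general (Proposition 2.1 and Example 4.1). When slopes of both signs occur, displacing the shift repairs it at no extra cost (Theorem 2.2).

Section 2 treats the two-column method, and Section 3 treats general extrema. Section 4 contains examples that can be checked by hand.

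## 2. Implicit Determinant Method for Slopes of Both Signs

We rely on Rellich's theorem.

**Theorem 2.1** ([3, Theorem S6.3]). *There are real analytic functions $\tilde\lambda_i(\omega)$ and analytic orthonormal vectors $v_i(\omega)$, $i=1,\dots,n$, such that $A(\omega)=\sum_i\tilde\lambda_i(\omega)v_i(\omega)v_i(\omega)^{\rm H}$ for all real $\omega$.*

Number the curves so that $\tilde\lambda_i(\omega^*)=\lambda^*$ exactly for $i\le m$. Distinct analytic curves meet only at isolated points. Hence, on a short interval on each side of $\omega^*$, the function $\varphi$ coincides with one of these $m$ curves.

The letter $K$ and the symbol $O(\cdot)$ denote constants and bounds that may depend on the problem, the border and $q$, but not on the iterates.

Let $H=A(\omega^*)-\lambda^*I$, and let $P$ be the orthogonal projector onto $\ker H$. In this section the border is a matrix $C\in\mathbb C^{n\times2}$.

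**Assumption 2.1.** *The matrix $C^{\rm H}PA'(\omega^*)PC$ has one positive and one negative eigenvalue.*

This implies that $PC$ has rank two. Differentiating $Av_j=\tilde\lambda_jv_j$ gives $v_i^{\rm H}A'v_j=\delta_{ij}\tilde\lambda_j'$ at $\omega^*$ for $i,j\le m$. So a suitable $C$ exists exactly when two of the slopes $\tilde\lambda_1'(\omega^*),\dots,\tilde\lambda_m'(\omega^*)$ have opposite signs. One may then take the two corresponding eigenvectors at any point close enough to $\omega^*$, as in [4].

### 2.1. The Newton step

For real $\omega$ and $z$, consider

$$M_C(\omega,z)\begin{bmatrix}X\\F\end{bmatrix}\equiv\begin{bmatrix}A(\omega)-zI&C\\C^{\rm H}&0\end{bmatrix}\begin{bmatrix}X\\F\end{bmatrix}=\begin{bmatrix}0\\I_2\end{bmatrix}.\tag{2.1}$$

Algorithm 3.2 of [4] takes $z=\lambda_k$ and stops if $X^{\rm H}A'X$ is definite. Otherwise it chooses $d\ne0$ with $d^{\rm H}X^{\rm H}A'Xd=0$ and makes one Newton step for $F(\omega,z)d=0$.

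Multiply the first row of (2.1), and its derivatives, by $X^{\rm H}$. Using $C^{\rm H}X=I_2$, we obtain

$$F=-X^{\rm H}(A-zI)X,\qquad F_\omega=-X^{\rm H}A'X,\qquad F_z=X^{\rm H}X .$$

The Newton iterate $(\omega_+,\lambda_+)$ is therefore determined by

$$X^{\rm H}\big(A(\omega)+(\omega_+-\omega)A'(\omega)-\lambda_+I\big)Xd=0.\tag{2.2}$$

The following estimate for this step holds at every multiplicity.

**Lemma 2.1.** *Let $PC$ have rank two, let $e=|\omega-\omega^*|+|z-\lambda^*|\le1$, and let $M_C(\omega,z)$ be nonsingular. Let the columns of $Q$ be an orthonormal basis of $\operatorname{range}X$, and suppose that $B=Q^{\rm H}A'(\omega)Q$ has $\det B<0$. Then, for every $d$ as above, (2.2) has a unique solution in $\mathbb C^2$. The number $\lambda_+$ is real, and*

$$|\lambda_+-\lambda^*|^2+|\det B|\,|\omega_+-\omega^*|^2\le Ke^4.\tag{2.3}$$

*Proof.* Suppose that $(A(\omega)-zI)x+Cf=0$. Then $Hx+Cf=O(e\|x\|)$. Since $PH=0$ and $PC$ is injective, $f=O(e\|x\|)$. Hence

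$$Hx=O(e\|x\|),\qquad (I-P)x=O(e\|x\|).\tag{2.4}$$

This argument does not use the nonsingularity of $M_C$. Applied to the columns of $Q$, it gives $Q^{\rm H}HQ=(HQ)^{\rm H}H^\dagger(HQ)=O(e^2)$, where $H^\dagger$ is the pseudoinverse. By Taylor's theorem,

$$Z:=Q^{\rm H}\big(A(\omega)+(\omega^*-\omega)A'(\omega)-\lambda^*I\big)Q=O(e^2).$$

Write $Xd/\|Xd\|=Qy$, so that $\|y\|=1$ and $y^{\rm H}By=0$. The Cayley–Hamilton theorem gives $\|By\|^2=-\det B$, an identity also used in [8, Lemma 2.3]. Thus $y$ and $By$ form an orthogonal basis of $\mathbb C^2$. Equation (2.2) reads

$$(\lambda_+-\lambda^*)y-(\omega_+-\omega^*)By=Zy.$$

It has a unique solution, and $\lambda_+-\lambda^*=y^{\rm H}Zy$ is real. Taking squared norms gives (2.3). □

Higher multiplicity therefore does not damage the quadratic estimate itself. The difficulty is to keep $M_C$ nonsingular and $B$ uniformly indefinite.

**Proposition 2.1.** *Let $m\ge3$, and let $C$ be any $n\times 2$ matrix of rank two. There is a continuous real function $z(\omega)$, with $z(\omega^*)=\lambda^*$, such that $M_C(\omega,z(\omega))$ is singular for every $\omega$.*

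*Proof.* Let the columns of $U$ be an orthonormal basis of $\ker C^{\rm H}$. The matrix $M_C(\omega,z)$ is singular exactly when $z$ is an eigenvalue of $U^{\rm H}A(\omega)U$. Choose $j$ with $\lambda_j(\omega^*)=\lambda_{j+2}(\omega^*)=\lambda^*$, and let $z(\omega)$ be the $j$th largest eigenvalue of $U^{\rm H}A(\omega)U$. Cauchy interlacing gives $\lambda_{j+2}(\omega)\le z(\omega)\le\lambda_j(\omega)$. □

So the original iteration is undefined at some points of every punctured neighbourhood of $(\omega^*,\lambda^*)$. Example 4.1 shows that it can also lose indefiniteness while $M_C$ remains nonsingular.

### 2.2. Algorithm

Both failures disappear if the shift is displaced from $\lambda_k$ by an amount $\eta_k$ that is small, but larger than the current error.

**Algorithm 2.1.** Two-column IDM with a displaced shift

**Require:** $\omega_0,\lambda_0,\eta_0,C$. For $k=0,1,\dots$:

1. Solve (2.1) at $(\omega,z)=(\omega_k,\lambda_k+\eta_k)$.
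2. Choose $d\ne0$ with $d^{\rm H}X^{\rm H}A'(\omega_k)Xd=0$, and solve (2.2).
3. Set $\omega_{k+1}=\operatorname{Re}\omega_+$, $\lambda_{k+1}=\lambda_+$ and $\eta_{k+1}=\eta_k^2\log(1/\eta_k)$.

**Theorem 2.2.** *Let Assumption 2.1 hold, and put $e_k=|\omega_k-\omega^*|+|\lambda_k-\lambda^*|$. There are $\delta,\bar\eta>0$ with the following property. If $0<\eta_0\le\bar\eta$ and $e_0\le\delta\eta_0$, then every step of Algorithm 2.1 is defined, and*

$$e_k\le\delta\eta_k\le\theta^{2^k},\qquad\theta=2\eta_0\log(1/\eta_0)<1 .$$

*Proof.* Suppose that $e_k\le\delta\eta_k$, where $\delta\le1$ and $\eta_k\le\bar\eta$. Put $z=\lambda_k+\eta_k$, and let $(A(\omega_k)-zI)x+Cf=0$. Multiplication by $P$ gives $\eta_kPx=PCf+O(\delta\eta_k\|x\|)$. Together with (2.4), this yields

$$\operatorname{dist}(x,\mathcal S)\le K(\delta+\bar\eta)\|x\|,\qquad\mathcal S=\operatorname{range}PC,\tag{2.5}$$

with $K$ independent of $\delta$ and $\bar\eta$.

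The map $C^{\rm H}$ is injective on $\mathcal S$, because $C^{\rm H}PC$ is positive definite. For small $\delta$ and $\bar\eta$, (2.5) and $C^{\rm H}x=0$ therefore force $x=0$, and then $f=0$. Thus $M_C(\omega_k,z)$ is nonsingular.

By (2.5), the two-dimensional space $\operatorname{range}X$ tends to $\mathcal S$ as $\delta+\bar\eta\to0$. Assumption 2.1 then bounds $\det B$ above by a negative constant, once $\delta$ and $\bar\eta$ are small. Fix such a $\delta$. Lemma 2.1 gives $e_{k+1}\le K\eta_k^2$, and this is at most $\delta\eta_{k+1}$ if $\log(1/\bar\eta)\ge K/\delta$. Since $\eta_{k+1}\le\eta_k$, the induction continues.

Finally, put $u_k=\eta_k\log(1/\eta_k)\ge\eta_k$. From $\eta_{k+1}\ge\eta_k^2$ we get $u_{k+1}\le2u_k^2$. Hence $2u_k\le\theta^{2^k}$. □

## 3. Implicit Determinant Method for the General Case

Without slopes of both signs, the two-column step may converge only linearly (Example 4.3). We now use a single bordering vector $c\in\mathbb C^n$ and extract more information from each factorization.

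**Assumption 3.1.** *The function $\varphi$ is not constant on any neighbourhood of $\omega^*$, and $c^{\rm H}v_i(\omega^*)\ne0$ for $i=1,\dots,m$.*

The first condition excludes only the case in which all nearby points are equally good. The second holds for every $c$ outside $m$ hyperplanes.

Let $\nu$ be the smallest order of vanishing at $\omega^*$ among the functions $\tilde\lambda_i-\lambda^*$, $i\le m$. It is finite by Assumption 3.1. With $t=\omega-\omega^*$, we can write

$$\tilde\lambda_i(\omega)=\lambda^*+t^\nu b_i(t),\qquad a_i=b_i(0),\qquad i\le m,\tag{3.1}$$

where the $b_i$ are analytic and the $a_i$ are not all zero. The algorithm uses neither $m$ nor $\nu$.

### 3.1. Algorithm

As in [4, 11], define the implicit determinant $f(\omega,z)$ by

$$M(\omega,z)\begin{bmatrix}x\\f\end{bmatrix}\equiv\begin{bmatrix}A(\omega)-zI&c\\c^{\rm H}&0\end{bmatrix}\begin{bmatrix}x\\f\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix}.\tag{3.2}$$

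If $M$ is nonsingular and $f\neq0$, then $A-zI$ is nonsingular by Cramer's rule, and $1/f=c^{\rm H}(zI-A)^{-1}c$. For fixed $z$ and $j\ge1$, put

$$s_j(\omega)=\frac{(-1)^{j-1}}{(j-1)!}\,\frac{\partial^{j-1}}{\partial z^{j-1}}\frac1{f(\omega,z)}=\sum_{i=1}^n\frac{\gamma_i(\omega)}{(z-\tilde\lambda_i(\omega))^j},\tag{3.3}$$

where $\gamma_i(\omega)=|c^{\rm H}v_i(\omega)|^2$ is real analytic.

Fix the desired order $q\ge2$, an integer, and set

$$p=q^2+q+1,\qquad N=(q+2)p+2,$$

$$\mu(\omega)=z-\frac{s_{N-1}}{s_N},\qquad V(\omega)=\frac{s_{N-2}}{s_N}-\Big(\frac{s_{N-1}}{s_N}\Big)^2.\tag{3.4}$$

By (3.3), $\mu$ and $V$ are the mean and the variance of the numbers $\tilde\lambda_i$ with weights proportional to $\gamma_i/(z-\tilde\lambda_i)^N$. The ratio in $\mu$ and the Hankel determinant in $V$ come from the classical theorems of König and Hadamard on locating poles [5].

For a suitably displaced shift, these weights are negligible for $i>m$ and comparable with each other for $i\le m$. Up to a small error, $V$ then vanishes at $\omega^*$. If $\nu\geq2$, so does $V''+(\mu')^2$. We select one of these two functions and locate its zero by Schröder's iteration [10] for roots of unknown multiplicity. A threshold suppresses the step when the error could dominate it.

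**Algorithm 3.1.** IDM of order $q$ for the general case

**Require:** $\omega_0,\lambda_0,\eta_0,c,q$. For $k=0,1,\dots$:

1. Put $z=\lambda_k+\eta_k$ and factorize $M(\omega_k,z)$. Compute the Taylor coefficients of $\mu$ and $V$ at $\omega_k$ up to order $q+3$.
2. If $V''(\omega_k)>\eta_k$, put $G=V$. Otherwise put $G=V''+(\mu')^2$.
3. If $|G(\omega_k)|<\eta_k^{2p}$, set $\omega_{k+1}=\omega_k$. Otherwise expand $G'/G=\sum_{j\ge0}L_j(\omega-\omega_k)^j$ and set $\omega_{k+1}=\omega_k+L_{q-1}/L_q$.
4. Set $\lambda_{k+1}=\mu(\omega_k)$ and $\eta_{k+1}=\eta_k^q$.

A step is *defined* if $M(\omega_k,z)$ is nonsingular and no division by zero occurs. Since $f$ is real for real arguments, all iterates are real.

To carry out the first line, let $x_{ij}$ and $f_{ij}$ be the Taylor coefficients of $x$ and $f$ at $(\omega_k,z)$, of order $i$ in $\omega$ and $j$ in $z$. Put $A_r=A^{(r)}(\omega_k)/r!$ and $x_{i,-1}=0$. Then (3.2) gives

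$$M(\omega_k,z)\begin{bmatrix}x_{ij}\\f_{ij}\end{bmatrix}=\begin{bmatrix}x_{i,j-1}-\sum_{r=1}^iA_rx_{i-r,j}\\ \delta_{i0}\delta_{j0}\end{bmatrix}.$$

Only $0\le i\le q+3$ and $0\le j<N$ are needed. A step thus requires one factorization and $(q+4)N$ solves, followed by arithmetic with scalar power series. For dense matrices and fixed $q$, the work beyond the factorization and the evaluation of the $A_r$ is $O(n^2)$.

### 3.2. Local convergence

Define

$$(G_*,\kappa)=\begin{cases}(V,\ 2),&\nu=1,\\ (V''+(\mu')^2,\ 2\nu-2),&\nu\ge2.\end{cases}$$

In both cases $2\le\kappa\le2\nu$. The next lemma describes $G_*$ uniformly as the shift approaches $\lambda^*$.

**Lemma 3.1.** *Under Assumption 3.1 there are positive constants $\rho\le\frac12$, $h_*$, $K$ and $\bar\eta\le\frac12$ with the following property. Let*

$$0<\eta\le\bar\eta,\qquad \eta/2\le z-\lambda^*\le3\eta/2,\qquad R=\rho\eta^{1/\nu}.$$

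*Then $\mu$ and $V$ extend holomorphically to the disc $|t|\le R$, and on this disc:*

*(a) for real $t$, $M(\omega,z)$ is nonsingular, $f\ne0$ and $s_N\neq0$;*

*(b) $|\mu-\lambda^*|\le K(|t|^\nu+\eta^N)$;*

*(c) for real $t$, $V''\ge h_*$ if $\nu=1$, and $|V''|\le K(|t|^\nu+\eta^{N-2})$ if $\nu\ge2$;*

*(d) $G_*=t^\kappa h(t)+E(t)$, where $h$ and $E$ are holomorphic, $|h-h_*|\le h_*/2$ and $|E|\le K\eta^{N-2}$.*

*Proof.* Let $\Gamma=\sum_{i\le m}\gamma_i(\omega^*)$ and $\pi_i=\gamma_i(\omega^*)/\Gamma>0$ for $i\le m$. Put

$$\bar a=\sum_{i\le m}\pi_ia_i,\qquad\sigma^2=\sum_{i\le m}\pi_i(a_i-\bar a)^2,\qquad h_*=\begin{cases}\sigma^2,&\nu=1,\\2\nu(2\nu-1)\sigma^2+\nu^2\bar a^2,&\nu\ge2.\end{cases}$$

We have $\sigma^2+\bar a^2=\sum\pi_ia_i^2>0$, so $h_*>0$ if $\nu\ge2$. If $\nu=1$ and $\sigma=0$, then all the slopes equal $\bar a\neq0$. In that case $\varphi=\lambda^*+\bar at+O(t^2)$, which has no extremum at $t=0$. Hence $h_*>0$ for $\nu=1$ as well.

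The functions $\tilde\lambda_i,\gamma_i,b_i$ have bounded holomorphic extensions to a fixed disc around $t=0$, on which $\tilde\lambda_i-\lambda^*$ is bounded away from zero for $i>m$. For small $\rho$, this disc contains $|t|\le2R$. Put $\zeta=z-\lambda^*$ and normalize the weights as

$$w_i=\gamma_i\Big(\frac{\zeta}{z-\tilde\lambda_i}\Big)^N .$$

We first consider the curves with $i\le m$. Until $\rho$ is fixed, the constants in $O(\rho)$ are independent of $\rho$, $\eta$ and $z$. On $|t|\le2R$ we have $|t|\le2\rho$ and $|t^\nu/\zeta|\le2(2\rho)^\nu\le4\rho$. Therefore

$$b_i=a_i+O(\rho),\qquad w_i=\gamma_i\,(1-t^\nu b_i/\zeta)^{-N}=\gamma_i(\omega^*)+O(\rho),$$

and $W=\sum_{i\le m}w_i=\Gamma+O(\rho)$. By (3.1), the weighted mean and variance of these $m$ curves alone are

$$\mu_0=\lambda^*+t^\nu\alpha,\qquad V_0=t^{2\nu}\beta,$$

where

$$\alpha=\frac1W\sum_{i\le m}w_ib_i=\bar a+O(\rho),\qquad\beta=\frac1W\sum_{i\le m}w_ib_i^2-\alpha^2=\sigma^2+O(\rho).$$

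Apply Cauchy's estimates to $\alpha-\bar a$ and $\beta-\sigma^2$ on discs of radius $R$. They show that $t\alpha'$, $t\beta'$ and $t^2\beta''$ are $O(\rho)$ for $|t|\le R$. Consequently

$$\mu_0'=t^{\nu-1}\big(\nu\bar a+O(\rho)\big),\qquad V_0''=t^{2\nu-2}\big(2\nu(2\nu-1)\sigma^2+O(\rho)\big),\tag{3.5}$$

with holomorphic factors in the parentheses. The function obtained from $G_*$ by replacing $(\mu,V)$ with $(\mu_0,V_0)$ therefore equals $t^\kappa h(t)$, where $h$ is holomorphic and $h=h_*+O(\rho)$.

Now fix $\rho$ so small that:

- on $|t|\le2R$, we have $|W|\ge\Gamma/2$ and $|t^\nu b_i/\zeta|\le\frac12$ for $i\le m$;
- on $|t|\le R$, we have $|h-h_*|\le h_*/2$;
- for real $t$ with $|t|\le R$, we have $\sum_{i\le m}\gamma_i\ge\Gamma/2$, and also $V_0''\ge\frac32\sigma^2$ if $\nu=1$.

It remains to include the other curves. For small $\bar\eta$ and $i>m$, we have $w_i=O(\eta^N)$ on $|t|\le2R$. Thus $\zeta^Ns_N=W+O(\eta^N)$ is bounded away from zero, and

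$$\mu-\mu_0=O(\eta^N),\qquad V-V_0=O(\eta^N)$$

on that disc. Since $R\ge\rho\eta$, the first two derivatives of these differences are $O(\eta^{N-2})$ on $|t|\le R$. This proves (b), and also (d), because $\mu_0'$ is bounded. Together with (3.5) it proves (c), because $2\nu-2\ge\nu$ for $\nu\ge2$.

For real $t$, the bound $|t^\nu b_i/\zeta|\le\frac12$ and the separation of the other curves show that $z$ is not an eigenvalue of $A(\omega)$. They also give $\zeta s_1\ge\Gamma/3-K\eta>0$. Hence $\det M=s_1\det(A-zI)\ne0$ and $f=1/s_1\neq0$, which proves (a). □

**Theorem 3.1.** *Let $q\ge2$ be an integer, and let Assumption 3.1 hold at a local extreme point $\omega^*$. There is $\bar\eta\in(0,\frac12]$ with the following property. Suppose that $0<\eta_0\le\bar\eta$ and that*

$$|\omega_k-\omega^*|^\nu\le\eta_k^{q+1},\qquad|\lambda_k-\lambda^*|\le\eta_k/2\tag{3.6}$$

*holds for $k=0$. Then every step of Algorithm 3.1 is defined, and (3.6) holds for all $k$, with $\eta_k=\eta_0^{q^k}$. In particular, $(\omega_k,\lambda_k)$ converges to $(\omega^*,\lambda^*)$ with R-order at least $q$. Moreover, for every $k$,*

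$$\omega_{k+1}=\omega_k\qquad\text{or}\qquad|\omega_{k+1}-\omega^*|\le|\omega_k-\omega^*|^q.\tag{3.7}$$

For each fixed $\eta_0\le\bar\eta$, the admissible starting points form a full neighbourhood of $(\omega^*,\lambda^*)$.

*Proof.* Assume (3.6) for some $k$, and write $\eta=\eta_k$, $t_k=\omega_k-\omega^*$ and $\epsilon=|t_k|$. We shall decrease $\bar\eta$ finitely many times, independently of $k$. Lemma 3.1 applies to $z=\lambda_k+\eta$. By (3.6),

$$\frac{\epsilon}{R}\le\frac{\eta^{q/\nu}}{\rho}\le\frac12,\qquad\frac{\epsilon}{R}\le\frac{\epsilon^{q/(q+1)}}{\rho}.\tag{3.8}$$

By part (a) of the lemma, the first line of the algorithm is defined. By part (c), $V''(\omega_k)\ge h_*>\eta$ if $\nu=1$, whereas $|V''(\omega_k)|\le K\eta^{q+1}<\eta$ if $\nu\ge2$. So the second line selects $G=G_*$. Part (b) gives

$$|\lambda_{k+1}-\lambda^*|\le K\eta^{q+1}\le\eta^q/2,$$

which is the second inequality of (3.6) for $k+1$. Since $N-2=(q+2)p>2p$, we may also assume that $|E|\le\eta^{2p}/2$.

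*Case 1: $|G(\omega_k)|<\eta^{2p}$.* Part (d) gives $\epsilon^\kappa\le K\eta^{2p}$. Since $\kappa\le2\nu$, $\epsilon\le1$ and $p=q(q+1)+1$, we obtain

$$\epsilon^\nu\le K\eta^p\le\eta^{q(q+1)}=\eta_{k+1}^{q+1}.$$

Thus $\omega_{k+1}=\omega_k$ already satisfies (3.6) for $k+1$.

*Case 2: $|G(\omega_k)|\ge\eta^{2p}$.* Now part (d) gives $\eta^{2p}\le K\epsilon^\kappa$, and in particular $\epsilon>0$. The disc $\Delta=\{|t-t_k|\le\epsilon/2\}$ lies in $\epsilon/2\le|t|\le R$. On $\Delta$, write $G=t^\kappa h\,(1+\psi)$ with $\psi=E/(t^\kappa h)$. Since $\kappa\ge2$,

$$|\psi|\le K\eta^{(q+2)p}\epsilon^{-\kappa}\le K\epsilon^{\kappa q/2}\le K\epsilon^q\le\tfrac12 .$$

With principal logarithms, we have

$$\frac{G'}G=\frac\kappa t+\Big(\log\frac h{h_*}\Big)'+\big(\log(1+\psi)\big)'.$$

The first logarithm is bounded on $|t-t_k|\le R/2$, and the second is $O(\epsilon^q)$ on $\Delta$. For $j\in\{q-1,q\}$, Cauchy's estimates give

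$$L_j=\frac{(-1)^j\kappa}{t_k^{j+1}}+O(R^{-j-1})+O(\epsilon^{q-j-1})=\frac{(-1)^j\kappa}{t_k^{j+1}}\Big(1+O\big((\epsilon/R)^q\big)\Big),$$

where we used $R\le1$. By (3.8), $L_q\ne0$ for small $\bar\eta$, and

$$L_{q-1}/L_q=-t_k\Big(1+O\big((\epsilon/R)^q\big)\Big).$$

Using (3.8) again, we conclude that

$$|\omega_{k+1}-\omega^*|\le K\epsilon^{1+q^2/(q+1)}=K\epsilon^{q+1/(q+1)}\le\epsilon^q .$$

This proves (3.7). It also gives $|\omega_{k+1}-\omega^*|^\nu\le\eta^{q(q+1)}=\eta_{k+1}^{q+1}$, which completes the induction. □

### 3.3. A safeguard for global convergence

Algorithm 3.1 does not use the index $l$. From a poor starting point it may therefore approach a crossing or stationary point that does not solve (1.1). Restarts exclude such limits. We describe minimization, since maximization follows by replacing $A$ with $-A$ and $l$ with $n+1-l$.

Let $\varphi_{\min}$ be the minimum of $\varphi$ on $[a,b]$, and let $\Omega$ be the set where it is attained. Fix a sequence $y_0,y_1,\dots$ that is dense in $[a,b]$.

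**Algorithm 3.2.** Safeguarded IDM

For $j=2,3,\dots$:

1. Let $\omega_0$ minimize $\varphi$ over $2^j+1$ equally spaced points from $a$ to $b$. Put $\lambda_0=\varphi(\omega_0)$ and $\eta_0=1/j$.
2. Run Algorithm 3.1. Abandon the run and pass to $j+1$ as soon as a step is undefined or one of the following conditions fails:

$$\omega_k\in[a,b],\qquad\varphi(\omega_k)<\lambda_k+\eta_k,\qquad\varphi(y_k)\ge\lambda_k-\eta_k,\qquad|\lambda_{k+1}-\lambda_k|\le\eta_k.\tag{3.9}$$

The inequality $\varphi(\omega)<z$ holds exactly when $A(\omega)-zI$ has fewer than $l$ nonnegative eigenvalues. So (3.9) is decided by the inertia of two $LDL^{\rm H}$ factorizations. Eigenvalues are computed only at the start of a run.

**Theorem 3.2.** *Suppose that $\Omega$ is finite and contained in $(a,b)$, and that $c$ satisfies Assumption 3.1 at each point of $\Omega$. Then Algorithm 3.2 abandons only finitely many runs. There are $K,\tau>0$ such that, in the final run,*

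$$|\lambda_k-\varphi_{\min}|\le2\eta_k,\qquad\operatorname{dist}(\omega_k,\Omega)\le K\eta_k^{1/\tau},\qquad\eta_k=\eta_0^{q^k}.$$

*Proof.* On each side of a point of $\Omega$, the function $\varphi$ coincides locally with a nonconstant analytic function. By compactness there is therefore an integer $\tau\geq1$ such that

$$\operatorname{dist}(\omega,\Omega)^\tau\le K\big(\varphi(\omega)-\varphi_{\min}\big),\qquad\omega\in[a,b].\tag{3.10}$$

The function $\varphi$ is Lipschitz on $[a,b]$. Hence run $j$ starts with $\lambda_0-\varphi_{\min}=O(2^{-j})$ and $\operatorname{dist}(\omega_0,\Omega)=O(2^{-j/\tau})$. For large $j$, Theorem 3.1 thus applies with $\eta_0=1/j$ at the nearest $\omega^*\in\Omega$.

For such a run, (3.6) gives the first, third and fourth conditions in (3.9). It also gives the second, because

$$\varphi(\omega_k)\le\lambda^*+K\eta_k^{q+1}<\lambda^*+\eta_k/2\le\lambda_k+\eta_k$$

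by (3.1). So no run with sufficiently large $j$ is abandoned.

Now consider any run that is never abandoned, whether or not Theorem 3.1 applies to it. Since $\eta_{k+1}\le\eta_k/2$, the fourth condition shows that $\lambda_k$ has a limit $\lambda_\infty$, with $|\lambda_k-\lambda_\infty|\le2\eta_k$. Every point of $[a,b]$ is the limit of a subsequence of $(y_k)$, so the third condition gives $\lambda_\infty\le\varphi_{\min}$. The first two conditions give

$$\varphi_{\min}\le\varphi(\omega_k)\le\lambda_\infty+3\eta_k .$$

Hence $\lambda_\infty=\varphi_{\min}$, and (3.10) completes the proof. □

This theorem is asymptotic. It gives no explicit bound on the number of restarts, and the algorithm does not certify that the current run is the final one.

## 4. Examples

**Example 4.1.** This example shows that Algorithm 3.2 of [4] can fail from every nearby $\omega_0\ne\omega^*$ when $m=3$. Put $g(\omega)=\omega+\omega^2$ and

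$$v_1=(1,0,0)^{\rm T},\qquad v_2=(0,\cos\omega,\sin\omega)^{\rm T},\qquad v_3=(0,-\sin\omega,\cos\omega)^{\rm T},$$

$$A(\omega)=\tfrac12\omega I+g(\omega)\big(v_1v_1^{\rm T}-v_2v_2^{\rm T}\big).$$

The eigenvalues are $\omega/2\pm g(\omega)$ and $\omega/2$. The largest, $\varphi=\omega/2+|g|$, has a strict local minimum at $0$, where the three slopes are $\frac32$, $-\frac12$ and $\frac12$.

Take any $0<|\omega_0|<\frac14$. Following [4, Example 4.3], let $\lambda_0=\varphi(\omega_0)$ and border with the eigenvectors of largest and smallest slope, so that $C=[v_1,v_2(\omega_0)]$. As in Proposition 2.1, $M_C(\omega,z)$ is nonsingular exactly when

$$D(\omega,z):=v_3(\omega_0)^{\rm T}(A(\omega)-zI)v_3(\omega_0)\ne0 .$$

At the first step, $D=-|g(\omega_0)|\ne0$ and $X=C$. The matrix $C^{\rm T}A'(\omega_0)C$ is diagonal and indefinite. Hence (2.2) gives the intersection of the tangents to the first two curves:

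$$\omega_1=\frac{\omega_0^2}{1+2\omega_0},\qquad\lambda_1=\frac{\omega_1}2 .$$

At the second step, $D=-g(\omega_1)\sin^2(\omega_1-\omega_0)\ne0$. The range of $X$ consists of all $x$ with $(A(\omega_1)-\lambda_1I)x\in\operatorname{range}C$, so it is spanned by $v_1$ and $v_3(\omega_1)$. In this basis,

$$B=\operatorname{diag}\big(\tfrac32+2\omega_1,\ \tfrac12\big)$$

is positive definite, and the algorithm stops without a solution. Theorems 2.2 and 3.1 both apply to this minimum.

**Example 4.2.** We explain the fast convergence observed in [4, Example 4.3]. There $A(\omega)$ is a linear combination of $\cos\omega$ and $\sin\omega$ with matrix coefficients, $\omega^*=\pi/4$, and $A(\omega^*)=\sqrt2I$. Hence

$$A(\omega^*+t)=\sqrt2\cos t\,I+\sin t\,A'(\omega^*),$$

and the eigenvectors are constant. When $C$ consists of two of them, each defined step intersects the tangents to two curves of the form $\sqrt2\cos t+a_i\sin t$. This gives

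$$t_{k+1}=t_k-\tan t_k,\qquad\lambda_{k+1}=\sqrt2/\cos t_k .$$

From $\omega_0=0$ we obtain $(\omega_1,\lambda_1)=(1,2)$ and $(\omega_2,\lambda_2)\approx(0.78204,\,1.44742)$, in agreement with [4, Table 4.3]. The convergence is cubic because all the curves have the same second derivative at $\omega^*$, which is a special feature of this example.

**Example 4.3.** Let $A(\omega)=\operatorname{diag}(\omega^2,-\omega^2)$ and $l=1$. The two curves are tangent at the minimizer $0$. With $C=I$, the step (2.2) gives $\omega_{k+1}=\omega_k/2$ for every shift, so the two-column method converges only linearly.

For $c=(1,1)^{\rm T}$, Assumption 3.1 holds, with $\nu=2$, $\bar a=0$ and $\sigma^2=1$. Thus $\kappa=2$ and $h_*=12$ in Lemma 3.1, and Algorithm 3.1 converges locally with R-order at least $q$.

## 5. Conclusions

With a generic bordering vector and a displaced shift, one factorization per step suffices for any prescribed local R-order at every extremum near which $\varphi$ is not constant. No condition on multiplicity, slopes or curvature is needed. The original two-column method does not extend unchanged to $m\ge3$, but its displaced version is locally R-quadratic whenever Assumption 2.1 holds.

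The analysis is in exact arithmetic, and we report no floating-point experiments. Algorithm 2.1 needs only $A$, $A'$ and two solves per step. The parameters of Algorithm 3.1 were chosen to keep the proof short, and $q=2$ already requires 180 solves per factorization. Its threshold also falls quickly below ordinary machine precision. Reducing these constants and analysing rounding errors are left open.
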